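\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{Gap}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum Entropy Exploration in a Single Rollout:\\ The Optimal Rate Is $T^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest steady-state entropy of an environment describes the best coverage available in the long run. We determine how quickly an agent can approach it along one trajectory, with unknown stochastic dynamics and without resets, discounting or mixing assumptions. In any communicating environment with $S$ states, $A$ actions and diameter $D$, our algorithm brings the expected entropy of its first $T$ state-action visits within $\widetilde O((DS/T)^{2/3}+D^3S^3A/T)$ of the optimum. The previous single-trajectory guarantee for entropy decays as $T^{-1/3}$. We prove that the leading term is optimal in $T$, $D$ and $S$ up to logarithms, for horizons up to $\exp(\Omega(D/\log S))$, even among agents that know the dynamics. In particular, no $1/T$ rate with polynomial constants is possible. We also prove that a fixed stationary policy cannot guarantee better than $\sqrt{D/T}$, however it is computed. The algorithm converts the maximum entropy distribution of an estimated model into visit quotas. Its analysis shows that $\widetilde O(S/\delta)$ relocations fill every quota to a small relative error $\delta$, regardless of how slowly the environment mixes.
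\end{abstract}

\section{Introduction}
Without a reward function, a natural goal in reinforcement learning (RL) is to visit all parts of the environment as evenly as its dynamics allow. \citet{hazan2019} formalized this as maximizing the entropy of a visitation distribution. \citet{eve} argue that the appropriate distribution is the undiscounted steady state. For known deterministic dynamics, their algorithm EVE computes an entropy-maximizing stationary policy without estimating visitation frequencies.

Their motivation is the coverage of a new environment, and this requires more than computing a policy. The dynamics must be learned, they may be stochastic, and the agent has only finitely many steps in which to realize its steady state. This leads to the question we study: \textit{How long must an agent act in an unknown environment before the data it has collected have nearly maximal entropy?}

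Two answers suggest themselves. Errors in RL usually decay as $T^{-1/2}$, while strongly concave objectives such as entropy often allow $T^{-1}$. We show that the worst-case rate is $T^{-2/3}$. Equivalently, for small $\varepsilon$ it takes $\widetilde\Theta(DS/\varepsilon^{3/2})$ steps to come within $\varepsilon$ of the maximum.

The exponent comes from the self-consistent reward $-\log d^*$ on which EVE is built, where $d^*$ is the optimal steady state. Up to a constant, this reward is the expected increment of a potential, so it telescopes along any trajectory. A relative error $\delta$ in the visit counts therefore costs only $T\delta^2$ in total entropy. Holding the error to $\delta$ requires the agent to relocate itself about $S/\delta$ times, at a cost of about $D$ each. The sum
\begin{equation}\label{eq:tradeoff}
T\delta^2+DS/\delta
\end{equation}
is at best of order $(DS)^{2/3}T^{1/3}$. We show that an agent can attain this tradeoff while learning the dynamics, and that no agent can improve on it.

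After fixing notation, we present the algorithm and its guarantee. We then give the lower bounds and discuss related work. Proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}
The environment has a state space $\cS$ of size $S$, with at most $A$ actions in each state. We write $x=(s,a)\in\cX$ for a state-action pair and $p(y|x)$ for the dynamics. Our only assumption is that the \emph{diameter} is at most an integer $D\ge1$: for any two states, some policy travels from the first to the second in at most $D$ steps on average~\citep{jaksch2010}.

For a function $V$ on states, define its expected increment by
\[
BV(s,a)=\sum_y p(y|s,a)V(y)-V(s).
\]
A distribution $d$ on $\cX$ is \emph{stationary} if $\ip{d}{BV}=0$ for all $V$. These are exactly the steady states of stationary policies. The objective of \citet{eve} is
\[
H^*=\max_{d\text{ stationary}}\Ent(d),\qquad \Ent(d)=-\sum_x d(x)\log d(x),
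\]
and we denote its maximizer by $d^*$.

An \emph{agent} starts in an arbitrary state and chooses each action as a possibly random function of its history. Let $d_T$ be the empirical distribution of its first $T\ge3$ state-action pairs. We measure its performance by
\[
\gap=H^*-\E\,\Ent(d_T).
\]
The entropy is taken before the expectation, so the agent must achieve coverage within each run.

It is convenient to work with unnormalized counts. For $N,M\in\mathbb R_{\ge0}^{\cX}$, put $|N|=\sum_xN(x)$ and
\[
\cH(N)=|N|\,\Ent\Big(\frac N{|N|}\Big),\quad
\KL(N\|M)=\sum_x\Big(N\log\frac NM-N+M\Big),\quad
h(N,M)=\big\|\sqrt N-\sqrt M\big\|_2,
\]
with $\cH(0)=0$. Recall that $h^2\le\KL$. By homogeneity, the concave function $\cH$ is superadditive and the jointly convex function $h^2$ is subadditive. Throughout, $\iota=\log(2SAT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant.

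\section{Results}
\subsection{The Self-Consistent Reward Telescopes}
We start from the Lagrangian form of the optimum, which is familiar from relative entropy policy search~\citep{peters2010}.

\begin{lemma}\label{lem:potential}
There is a potential $V^*$ such that $\log d^*=BV^*-H^*$ and $\max V^*-\min V^*\le D\log(SA)$. Conversely, any stationary distribution proportional to $e^{BV}$ equals $d^*$, and one may then take $V^*=V$. For all $N\ge0$,
\begin{equation}\label{eq:identity}
|N|H^*-\cH(N)=\KL\big(N\,\big\|\,|N|d^*\big)+\ip{N}{BV^*}.
\end{equation}
\end{lemma}

When $N$ counts the visits of a trajectory, the last term telescopes in expectation. Every agent therefore satisfies
\begin{equation}\label{eq:gap-kl}
\gap=\E\,\KL(d_T\|d^*)+\frac{\E[V^*(s_{T+1})-V^*(s_1)]}{T}.
\end{equation}
Up to an error $D\log(SA)/T$, maximizing entropy is the same as matching the visit counts to $Td^*$.

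\subsection{The Quota Walk}
Following the optimal stationary policy matches the counts only after that policy has mixed. Our agent enforces the counts directly.

Given quotas $M\in\mathbb R_{\ge0}^{\cX}$, place $\lfloor M(s,a)\rfloor$ \emph{tickets} for action $a$ at state $s$. The $i$th of these has label $i/M(s,a)\in(0,1]$. In an \emph{excursion}, the agent repeatedly removes a ticket of smallest label at its current state and plays the corresponding action. The excursion ends, possibly at once, when the current state has no tickets left. The \emph{quota walk} $\textsc{Walk}(M,j)$ starts $j$ excursions from each state, in any fixed order. Travel between excursions uses no tickets.

Let $N$ count the tickets used. Set $u(s)=0$ if $s$ has no tickets left at the end. Otherwise let $1-u(s)$ be the label of the last ticket used at $s$, or $0$ if none was used. Then
\begin{equation}\label{eq:tickets}
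(1-u(s))M(s,a)-1\le N(s,a)\le(1-u(s))M(s,a).
\end{equation}
Thus $u(s)$ is the unfilled fraction of the quota at $s$. Our main technical result, Lemma~\ref{lem:walk}, says that if $M$ is nearly stationary and $j$ exceeds a threshold, then with high probability
\[
\max_s u(s)\lesssim \iota^2/j .
\]
No mixing time appears in this bound. The reason is that the fluctuation of the flow across a cut grows only as the square root of that flow. A cut that carries much flow absorbs its fluctuation through a small change in $u$. A cut that carries little flow has a small fluctuation, which the relocations can supply.

\subsection{Unknown Dynamics}
Algorithm~\ref{alg:main} computes its quotas from the empirical model $\hat p$ of its \emph{recorded} steps. These are an initial sample of each pair and all steps made with tickets. The parameters are
\[
n_0=\lceil C_0D^2S^2\iota^5\rceil,\qquad
j_0=\iota\Big(\frac T{DS}\Big)^{1/3},\qquad
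\omega(z)=\sqrt\iota\Big(\sqrt{SAz}+\frac z{\sqrt{n_0}}\Big),
\]
where $C_0$, and $C_1$ below, are sufficiently large absolute constants. The term involving $\omega$ adds excursions when the new quotas differ from the proportions in the existing data.

\begin{algorithm}[H]
\caption{Exploration by quotas}\label{alg:main}
\begin{algorithmic}[1]
\Require State-action space $\cX$, diameter bound $D$, horizon $T$
\State For each pair $(s,a)$, repeat $n_0$ times: travel to $s$, play $a$ and record the outcome
\For{$k=1$ \textbf{to} $\lceil 8\log T\rceil$}
\State $n\gets$ recorded counts, \quad $t\gets|n|$, \quad $\ell\gets\min(t,T-t)$, \quad $\hat p\gets$ empirical model
\If{$\hat p$ has diameter at most $2D$}
\State $\hat d\gets$ maximum entropy stationary distribution of $\hat p$
\State $M\gets\ell\hat d$, \quad $q\gets(\ell/t)\,n$, \quad $j\gets\big\lceil j_0+C_1\big(SA\iota^2+\omega(h^2(q,M))\big)\big\rceil$
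\State Run $\textsc{Walk}(M,j)$ and record the steps of its excursions
\EndIf
\EndFor
\State Act arbitrarily for any steps that remain before time $T$
\end{algorithmic}
\end{algorithm}

All travel is done by a standard R-max routine~\citep{brafman2002}, specified in Appendix~\ref{app:travel}. Travel steps count toward the horizon and toward $d_T$. The only optimization problems are $O(\log T)$ convex programs for $\hat d$ and the finite-horizon dynamic programs used for travel.

\begin{theorem}[Coverage of an unknown environment]\label{thm:upper}
In every environment of diameter at most $D$, and from every initial state, Algorithm~\ref{alg:main} satisfies
\[
\gap\;\lesssim\;\iota^3\Big(\frac{DS}{T}\Big)^{2/3}+\iota^6\,\frac{D^3S^3A}{T}.
\]
The same bound holds for $\E\,\KL(d_T\|d^*)$.
\end{theorem}

\subsection{Lower Bounds}
The leading term cannot be improved, even by an agent with nothing to learn.

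\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $S\ge4$, $D\ge40\log_2(S)\log T$ and $T\ge CDS\log^3T$. There is an environment with at most $S$ states, at most three actions per state and diameter at most $D$ in which every agent, including one that knows $p$ and $T$, has
\[
\gap\ge\frac c{\log T}\Big(\frac{DS}T\Big)^{2/3}.
\]
\end{theorem}

For $A\ge3$, the minimax gap is therefore $\widetilde\Theta((DS/T)^{2/3})$ throughout the range
\[
D^7S^7A^3\le T\le\exp\big(D/(40\log_2S)\big).
\]
In this range, not knowing the dynamics costs at most logarithmic factors. By contrast, ignoring the history changes the exponent.

\begin{theorem}[Stationary policies are slower]\label{thm:stationary}
Let $D\ge40\log T$ and $T\ge CD$. There is an environment with four states and diameter at most $D$ in which every fixed stationary policy $\pi(a|s)$, including one chosen with knowledge of $p$ and $T$, has $\gap\ge c\sqrt{D/T}$.
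\end{theorem}

\section{A Hard Environment}\label{sec:hard}
Both lower bounds use the following environment. It has $m=2^r\ge2$ rooms, each with a top state and a bottom state. Put $v=D/(20r)$, and assume $v\ge\max(4,2\log T)$. Let $\alpha\in(0,1)$ solve
\begin{equation}\label{eq:alpha}
\alpha e^{-\alpha}=\tfrac14e^{1/4}-2ve^{-v}.
\end{equation}
A solution exists because the right side lies in $(0,1/e)$. The actions are as follows.
\begin{itemize}
\item At the bottom, the only action is \emph{wait}. It moves to the top of the same room with probability $1/(4v)$, and otherwise stays put.
\item At the top, \emph{wait} moves to the bottom of the same room with probability $\alpha/v$, and otherwise stays put.
\item At the top of room $i$, two \emph{switch} actions lead to the bottom of rooms $2i$ and $2i+1$ modulo $m$.
\end{itemize}
After each move, a \emph{gust} occurs independently with probability $\rho\le1/D$. It replaces the room by a uniformly random one and leaves the level unchanged.

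Gusts unbalance the time spent in the rooms. The agent can correct this by switching. However, each switch adds about $4v$ steps at a bottom state, and these are already the most visited pairs under $d^*$. This produces the two costs in Equation~\eqref{eq:tradeoff}.

\section{Related Work}
The closest result is due to \citet{cheung2019}, who maximizes concave functions of empirical frequencies along one trajectory in an unknown communicating environment. For entropy, which that paper takes over states, the guarantee decays as $T^{-1/3}$. \citet{hazan2019} treat discounted visitation with resets. In episodic environments, \citet{tiapkin2023} obtain sample complexity of order $\varepsilon^{-2}$ for visitation entropy and $\varepsilon^{-1}$ for the entropy of whole trajectories. Theorem~\ref{thm:lower} excludes the latter rate, with polynomial constants, for visitation entropy in continuing environments.

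The steady-state objective is optimized over stationary policies by \citet{mutti2020}, who also encourage fast mixing, and by \citet{eve}. \citet{mutti2022} show that history-dependent policies can be strictly better for the entropy of one finite trajectory, and that finding the best one is NP-hard. Theorems~\ref{thm:upper} and~\ref{thm:stationary} separate the two classes by their rates. \citet{tarbouriech2019} study a related allocation problem in ergodic environments. \citet{tarbouriech2021} collect prescribed numbers of samples in communicating environments, paying up to $\widetilde O(D)$ steps per sample. The quota walk needs $1+o(1)$ steps per sample when the prescribed numbers are large and stationary. \citet{mcnulty2026} accelerate the convergence of empirical frequencies by count feedback in a setting without dynamics.

Our tools have several sources. Walks driven by stacks of instructions go back to \citet{diaconis1991}, and the low-discrepancy ordering of tickets is in the spirit of rotor walks~\citep{holroyd2010}. Rotor walks derandomize the transitions themselves, which our agent cannot do. We control the remaining randomness with the exponential supermartingale of \citet{freedman1975} and the level-set method of De~Giorgi and \citet{stampacchia1965}.

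\section{Discussion}
A steady-state solver such as EVE identifies the right target for exploration. Our results show how to use such a solver in an unknown stochastic environment: call it logarithmically many times on the empirical model and treat its output as a set of quotas. This attains the optimal rate $T^{-2/3}$. Executing a fixed stationary policy gives at best $T^{-1/2}$ in the worst case, even when the model is exact.

\subsection{Limitations and Future Work}
The algorithm is given $T$ and a bound on the diameter, and its guarantee concerns time $T$ rather than every intermediate time. We have not optimized the second term of Theorem~\ref{thm:upper}, so the minimax gap at short horizons remains open. The rate is a worst case over environments. In one fixed environment, the optimal stationary policy has gap $O(1/T)$ as $T\to\infty$. Theorem~\ref{thm:stationary} shows that the constant in that statement cannot be polynomial in $D$, $S$ and $A$. Extending quotas to function approximation is a natural next problem.

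\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}
The uniformly random policy has a strictly positive steady state. Since $-z\log z$ has infinite slope at $0$, the unique maximizer $d^*$ is also strictly positive. Lagrange's condition gives $\log d^*=BV^*-\lambda$ for some $V^*$ and $\lambda$. Averaging under $d^*$ gives $\lambda=H^*$.

Since $d^*\le1$, we have $BV^*\le H^*\le\log(SA)$. Summing along a trip from $y$ to $z$ of expected length at most $D$ gives $V^*(z)-V^*(y)\le D\log(SA)$.

If $d=e^{BV-\lambda}$ is stationary, every stationary $d'$ has $\Ent(d')=\lambda-\KL(d'\|d)$, so $d=d^*$. Equation~\eqref{eq:identity} follows by substituting $\log d^*$ into the definition of $\KL$. \qed

\subsection{The Quota Walk Fills Every Quota}
For a function $g$ on states, let $\|g\|_0$ be the size of its support. For $M\ge0$ define
\[
\cE_M(g)=\sum_{s,a}M(s,a)\sum_yp(y|s,a)\big(g(y)-g(s)\big)^2,
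\qquad
\Gamma_M(g)=\sqrt{\iota\|g\|_0\,\cE_M(g)}+\iota\|g\|_0 .
\]

\begin{lemma}\label{lem:noise}
Suppose that at most $T$ transitions $(x_i,y_i)$ of a trajectory are marked, each before its outcome is seen. Let $n$ count their pairs, and put $Z(g)=\sum_i\big(g(y_i)-\sum_yp(y|x_i)g(y)\big)$. With probability at least $1-T^{-3}$,
\begin{equation}\label{eq:noise}
|Z(g)|\le C\,\Gamma_n(g)\qquad\text{for all }g:\cS\to[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Fix $g$ and $|\lambda|\le1$. Each increment of $Z(g)$ is bounded by $1$, and its conditional variance is at most the corresponding increment of $\cE_n(g)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\lambda Z(g)-\lambda^2\cE_n(g))$ is a supermartingale.

At most $(ST)^k$ functions have support size $k$ and values in $\{0,1/T,\dots,1\}$. Apply Markov's inequality and a union bound over $k\ge1$, these functions, and all $\lambda=\pm2^{-i}$ with $1/(2T)\le|\lambda|\le1$. With the stated probability, all of them satisfy
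\[
|Z(g)|\le|\lambda|\,\cE_n(g)+C\iota\|g\|_0/|\lambda| .
\]
As $\cE_n(g)\le T$, the best such $\lambda$ gives \eqref{eq:noise} on the grid. Rounding a general nonzero $g$ up to the grid preserves its support and changes each of $Z(g)$ and $\sqrt{\cE_n(g)}$ by at most $1$.
\end{proof}

\begin{lemma}\label{lem:walk}
Suppose that $|M|\le T$ and that, for some $b\ge0$,
\begin{equation}\label{eq:balanced}
|\ip M{B\psi}|\le C\,\Gamma_M(\psi)+b\|\psi\|_1\qquad\text{for all }\psi:\cS\to[0,1].
\end{equation}
Let $j\ge2(b+SA)$. Whenever the excursion steps of $\textsc{Walk}(M,j)$ satisfy \eqref{eq:noise}, we have $\max_su(s)\lesssim\iota^2/j$.
\end{lemma}

\begin{proof}
Fix a level $\theta\in[0,1)$ and define
\[
g=(u-\theta)_+,\qquad\psi=(1-\theta)g-g^2/2 .
\]
Since $0\le g\le1-\theta$, we have $0\le\psi\le g$ and $|\psi(y)-\psi(s)|\le|g(y)-g(s)|$. Hence $\Gamma_M(\psi)\le\Gamma_M(g)$.

\paragraph{Conservation.}
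Every excursion ends at a state without tickets, where $g=0$. Exactly $j$ excursions start at each state. The increments of $g$ over all excursion steps therefore sum to $-j\|g\|_1$. The same sum equals $\ip N{Bg}+Z(g)$. Using \eqref{eq:tickets} and $|Bg|\le\|g\|_1$, we obtain
\begin{equation}\label{eq:conservation}
j\|g\|_1\le-\sum_{s,a}(1-u(s))M(s,a)\,Bg(s,a)+SA\|g\|_1+|Z(g)| .
\end{equation}

\paragraph{Energy.}
For any states $s,y$, write $\delta=g(y)-g(s)$. Then
\[
(1-u(s))\,\delta\;\ge\;(1-\theta-g(s))\,\delta\;=\;\psi(y)-\psi(s)+\tfrac12\delta^2 .
\]
The inequality is an equality when $u(s)\ge\theta$. When $u(s)<\theta$, it holds because $g(s)=0$ and $\delta\ge0$. Multiply by $M(s,a)p(y|s,a)$, sum, and insert the result into \eqref{eq:conservation}:
\[
j\|g\|_1+\tfrac12\cE_M(g)\le|\ip M{B\psi}|+SA\|g\|_1+|Z(g)|\le C\,\Gamma_M(g)+(b+SA)\|g\|_1 .
\]
The last step uses \eqref{eq:balanced}, \eqref{eq:noise} and $N\le M$. Both bounds are uniform, so they apply to the random functions $g$ and $\psi$. Now $C\Gamma_M(g)\le\frac12\cE_M(g)+C'\iota\|g\|_0$ for an absolute constant $C'$. Therefore
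\[
\sum_s(u(s)-\theta)_+\le L\cdot\#\{s:u(s)>\theta\},\qquad L=2C'\iota/j .
\]
This holds trivially for $\theta\ge1$ as well.

\paragraph{Level sets.}
The left side is at least $2L\cdot\#\{s:u(s)>\theta+2L\}$. So raising the level by $2L$ at least halves the number of states above it. It follows that $\max u\le2L(1+\log_2S)$.
\end{proof}

\subsection{Travel and the Good Event}\label{app:travel}
In proving Theorem~\ref{thm:upper} we may assume $T\ge2SAn_0$, since otherwise the bound follows from $\gap\le\log(SA)$.

The travel routine keeps its own statistics. It calls a pair \emph{known} once it has played that pair $n_0$ times, and then fixes an estimate $\tilde p(\cdot|x)$ from those outcomes. It makes \emph{attempts} of at most $4D$ steps until it reaches its target. An attempt succeeds, and stops, as soon as it reaches the target or plays an unknown pair. Each attempt follows a policy that maximizes the probability of success under $\tilde p$.

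For the analysis, we let the algorithm complete all its phases even if this takes more than $T$ steps. No new attempt starts after time $T$. Any later travel uses uniformly random actions, so it ends almost surely. At most $T$ steps are ever recorded, because each phase records at most $\ell\le T-t$ of them.

Let $\cG$ be the event that both of the following hold.
\begin{enumerate}
\item For each phase, \eqref{eq:noise} holds for the steps recorded before it, and also for the steps recorded during it.
\item For all $x$, $y$ and $i\le T$, the frequency of $y$ among the first $i$ recorded outcomes of $x$ is within $C\sqrt{\iota/i}$ of $p(y|x)$. The same holds for the outcomes seen by the travel routine.
\end{enumerate}
Lemma~\ref{lem:noise} and Hoeffding's inequality give $\Pr(\cG)\ge1-1/T$.

For large $C_0$, on $\cG$ all rows of $\hat p$ and all known rows of $\tilde p$ are within $1/(16D)$ of $p$ in $\ell_1$. Consider the minimal expected time to a given target under $p$, as a function of the state. It takes values in $[0,D]$, and away from the target some action decreases it by $1$ in expectation. Under $\hat p$ the same action decreases it by at least $1/2$. Thus $\hat p$ has diameter at most $2D$, and no phase is skipped on $\cG$.

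\begin{lemma}\label{lem:travel}
Let $W$ be the number of travel steps among the first $T$ steps. Let $j_k$ be the value of $j$ in phase $k$, or $0$ if that phase is skipped. Then $\E W\lesssim D\big(SAn_0+S\sum_k\E j_k\big)$.
\end{lemma}

\begin{proof}
Call an attempt \emph{accurate} if all known rows have $\ell_1$ error at most $1/(16D)$ when it starts. For such an attempt, coupling the two models shows that the success probability of any policy differs between $p$ and $\tilde p$ by at most $1/8$. By Markov's inequality, some policy succeeds with probability at least $3/4$ under $p$. So an accurate attempt succeeds with conditional probability at least $1/2$.

Each success either completes one of at most $SAn_0+S\sum_kj_k$ trips, or is one of at most $SAn_0$ plays of unknown pairs. The expected number of accurate attempts is thus at most $2(2SAn_0+S\sum_k\E j_k)$, and each lasts at most $4D$ steps. Other attempts occur only outside $\cG$ and contribute at most $T\Pr(\cG^c)\le1$ to $\E W$.
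\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Until $C_0$ is fixed at the end of Step 4, no implicit constant depends on it. In phase $k$, let $N=N_k$ count the tickets used, and put
\[
\nu=\nu_k=|N|,\qquad X_k=\KL(N\|\nu d^*),\qquad Y_k=\KL(N\|M).
\]
All of these are zero for a skipped phase. Our goal is to bound the expectation of the bounded random variable
\[
\Xi=SAn_0+\sum_k(X_k+Y_k).
\]

Let $\hat B$ be the increment operator of $\hat p$. For any vector $z\ge0$ we have, coordinatewise,
\[
|z-q|\le2\sqrt q\,|\sqrt z-\sqrt q|+(\sqrt z-\sqrt q)^2 .
\]
On $\cG$, every function $f$ on states satisfies $|(\hat B-B)f(x)|\le C\sqrt{\iota/n(x)}\,\|f\|_1$. Since $q\le n$ and $n\ge n_0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:model}
\big|\ip{z-q}{(\hat B-B)f}\big|\lesssim\omega\big(h^2(z,q)\big)\,\|f\|_1\qquad\text{on }\cG .
\end{equation}

\paragraph{Step 1: the estimated quotas are nearly stationary.}
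Work on $\cG$. Let $\psi:\cS\to[0,1]$ and $\Delta=h(q,M)$. Since $\ip M{\hat B\psi}=0$,
\[
-\ip M{B\psi}=\ip q{(\hat B-B)\psi}+\ip{M-q}{(\hat B-B)\psi}.
\]
The first term equals $(\ell/t)Z(\psi)$, where $Z$ is taken over the steps recorded before the phase. As $\ell/t\le1$, its absolute value is at most $C\Gamma_q(\psi)$. The inequality $q\le2M+2(\sqrt q-\sqrt M)^2$ gives $\cE_q(\psi)\le2\cE_M(\psi)+2\Delta^2\|\psi\|_1^2$. Hence
\[
\Gamma_q(\psi)\lesssim\Gamma_M(\psi)+\sqrt{S\iota}\,\Delta\|\psi\|_1\le\Gamma_M(\psi)+\omega(\Delta^2)\|\psi\|_1 .
\]
The second term is bounded by \eqref{eq:model}. So \eqref{eq:balanced} holds with $b=C\omega(\Delta^2)$. For large $C_1$, Lemma~\ref{lem:walk} applies and yields, in every phase,
\begin{equation}\label{eq:u}
\max u\le\min\big(C\iota^2/j_0,\ 1/2\big)\qquad\text{on }\cG .
\end{equation}

\paragraph{Step 2: the counts match the quotas and fill the horizon.}
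Write $N=(1-w)M$ coordinatewise. By \eqref{eq:tickets}, we may take $w\in[0,1]$ with $w\le\max u+\min(1,1/M)$. Since $(1-w)\log(1-w)+w\le w^2$,
\[
Y_k\le\sum_xM(x)w(x)^2\le\min\big(2\ell(\max u)^2+2SA,\ T\big).
\]
Together with \eqref{eq:u} and $T\iota^4/j_0^2=DS\iota j_0$, this gives
\begin{equation}\label{eq:Y}
\E Y_k\lesssim DS\iota j_0+SA .
\end{equation}

On $\cG$ we also have $\nu\ge\ell/2-|\cX|$. While $t\le T/2$, each phase therefore multiplies $t$ by at least $5/4$, because $t\ge4|\cX|$. Afterwards, each phase replaces $T-t$ by at most $(T-t)/2+SA$. After $\lceil8\log T\rceil$ phases, $T-t\le2SA+1$. Accounting for the initial sample and for $\cG^c$,
\begin{equation}\label{eq:leftover}
\E\Big[T-\sum_k\nu_k\Big]\lesssim SAn_0 .
\end{equation}

\paragraph{Step 3: all relevant distances are controlled by $\Xi$.}
Consider any phase that is not skipped. The vector $n$ is the sum of the initial sample and the earlier $N_i$. By subadditivity of $h^2$,
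\[
h^2(q,\ell d^*)\le h^2(n,td^*)\le2SAn_0+\sum_{i<k}X_i .
\]
Moreover,
\[
h^2(\ell d^*,\nu d^*)=(\sqrt\ell-\sqrt\nu)^2\le h^2(M,N)\le Y_k,\qquad h^2(\nu d^*,N)\le X_k .
\]
By the triangle inequality, any two of $q$, $\nu d^*$, $N$ and $M$ satisfy $h^2\lesssim\Xi$. This holds on every run. Since $\omega$ is increasing and concave,
\begin{equation}\label{eq:j}
\E j_k\lesssim j_0+SA\iota^2+\omega(\E\Xi).
\end{equation}

\paragraph{Step 4: closing the recursion.}
Apply Lemma~\ref{lem:potential} to $\hat p$. It gives a potential $\hat V$, with values in $[0,2D\iota]$, such that
\[
\log(\hat d/d^*)=B(\hat V-V^*)+(\hat B-B)\hat V+\text{constant}.
\]
Among multiples of $\hat d$, the one closest to $N$ in $\KL$ is $\nu\hat d$. So $\KL(N\|\nu\hat d)\le Y_k$. Also $\ip{d^*}{\log(\hat d/d^*)}\le0$. Therefore
\begin{align}
X_k&=\KL(N\|\nu\hat d)+\ip N{\log(\hat d/d^*)}\le Y_k+\ip{N-\nu d^*}{\log(\hat d/d^*)}\notag\\
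&=Y_k+\ip N{B(\hat V-V^*)}+\ip{N-\nu d^*}{(\hat B-B)\hat V}.\label{eq:X}
\end{align}
The last line uses that $N-\nu d^*$ has total mass zero and that $d^*$ is stationary.

Let $U$ be any function determined at the start of the phase, with $\max U-\min U\le3D\iota$. The sum of $U(\text{end})-U(\text{start})$ over the $Sj_k$ excursions differs from $\ip N{BU}$ by a martingale with at most $T$ bounded increments. Hence
\begin{equation}\label{eq:telescope}
\E\ip{N_k}{BU}\le3DS\iota\,\E j_k .
\end{equation}
We apply this with $U=\hat V-V^*$.

On $\cG$, the last term of \eqref{eq:X} is at most $CDS\iota\,\omega(\Xi)$. This follows from Step 3 and from \eqref{eq:model} with $z=N$ and $z=\nu d^*$. Outside $\cG$ the term is at most $4TD\iota$. Take expectations in \eqref{eq:X}, use \eqref{eq:Y}, \eqref{eq:j} and \eqref{eq:telescope}, and sum over the $O(\iota)$ phases. Since $DS^2A\iota^4\le SAn_0$, we obtain
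\[
\E\Xi\lesssim SAn_0+DS\iota^2j_0+DS\iota^2\,\omega(\E\Xi).
\]
By the choice of $n_0$, every $z\ge SAn_0$ satisfies
\[
DS\iota^2\omega(z)\le C_0^{-1/2}\big(\sqrt{SAn_0z}+z\big)\le2z/\sqrt{C_0}.
\]
Fix $C_0$ large enough to absorb this term on the left. Using \eqref{eq:j} once more, we conclude that
\begin{equation}\label{eq:closed}
\E\Xi+DS\iota\sum_k\E j_k\lesssim SAn_0+\iota^3(DS)^{2/3}T^{1/3}.
\end{equation}

\paragraph{Step 5: entropy of the trajectory.}
At most $T$ steps are recorded in total, so at most $W$ of them occur after time $T$. Removing one visit from an integer count vector of mass at most $T$ lowers $\cH$ by at most $1+\log T$. Since $\cH$ is nonnegative and superadditive,
\[
T\,\Ent(d_T)\ge\sum_k\cH(N_k)-(1+\log T)W .
\]
Apply \eqref{eq:identity} to each $N_k$:
\[
T\cdot\gap\le H^*\,\E\Big[T-\sum_k\nu_k\Big]+\sum_k\E X_k+\sum_k\E\ip{N_k}{BV^*}+(1+\log T)\,\E W .
\]
By \eqref{eq:leftover}, \eqref{eq:telescope}, \eqref{eq:closed} and Lemma~\ref{lem:travel},
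\[
T\cdot\gap\lesssim\iota^3(DS)^{2/3}T^{1/3}+\iota DSAn_0 .
\]
This is the first claim. The second follows from \eqref{eq:gap-kl}. \qed

\subsection{Properties of the Hard Environment}
\paragraph{Diameter.}
To reach a given room, climb to the top and switch, $r$ times in succession, following the binary digits of the target. Climb once more if the target is a top state. This takes at most $r(4v+1)+4v\le D/2$ steps on average. By Wald's identity, the expected number of gusts during these steps is at most $\rho D/2\le1/2$. So the procedure succeeds with probability at least $1/2$. Repeating it shows that the diameter is at most $D$.

\paragraph{Optimum.}
Let $V=0$ at top states and $V=-v$ at bottom states. Then $e^{BV}$ equals $e^{1/4}$ for waiting at the bottom, $e^{-\alpha}$ for waiting at the top, and $e^{-v}$ for each switch. Each room is the target of exactly two switches, so all rooms have the same inflows and outflows under these weights. Equation~\eqref{eq:alpha} says that the flows between the two levels balance. The weights are therefore stationary, and Lemma~\ref{lem:potential} gives $d^*\propto e^{BV}$ and $V^*=V$. Under $d^*$, each room has mass $1/m$, each state has mass at least $1/(7m)$, and the switch actions have total mass at most $2e^{-v}$.

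\paragraph{Reduction to relative entropy.}
From now on, let $N=Td_T$ and $R=\E\,\KL(N\|Td^*)$. By \eqref{eq:gap-kl},
\begin{equation}\label{eq:R}
T\cdot\gap\ge R-v .
\end{equation}
The Fenchel inequality gives, for every $f\in\mathbb R^{\cX}$,
\begin{equation}\label{eq:fenchel}
\KL(N\|Td^*)\ge\ip Nf-T\ip{d^*}{e^f-1}.
\end{equation}
This holds on every run, so $f$ may depend on the entire trajectory.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $m=2^r$ be the largest power of two with $2m\le S$. Set
\[
\rho=\Big(\frac{144\,m\log T}{v^2T}\Big)^{1/3},\qquad\mu=\frac{\rho T}m,\qquad\kappa=\frac1{2\rho\mu}.
\]
For large $C$, the hypotheses imply $v\ge\max(4,2\log T)$, $\rho\le1/D$ and $\mu\ge\log T$. We apply \eqref{eq:fenchel} to a potential built from the realized gusts.

\paragraph{Noise that no agent can cancel.}
Let $I_t$ be the room at time $t$, and let $I_t'$ be the room to which the action at time $t$ leads in the absence of a gust. Let $G_t$ indicate a gust and let $J_t$ be its uniform destination. Define vectors in $\mathbb R^m$ by
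\[
\eta_i=\sum_{t\le T}G_t\Big(\mathbf 1\{J_t=i\}-\frac1m\Big),\qquad
\xi_i=\sum_{t\le T}\Big(\mathbf 1\{I_{t+1}=i\}-\Pr(I_{t+1}=i\mid s_t,a_t)\Big).
\]
The $t$th increment of $\xi_i-\eta_i$ is $(G_t-\rho)(1/m-\mathbf 1\{I_t'=i\})$. Averaging over $J_t$ shows that it is conditionally orthogonal to the $t$th increment of $\eta_i$. Both processes are martingales. For every agent, therefore,
\begin{equation}\label{eq:orth}
\E\ip\eta\xi=\E\|\eta\|_2^2=\rho T(1-1/m)\ge\rho T/2 .
\end{equation}

Each $\eta_i$ is a sum of independent centered terms bounded by $1$, with total variance at most $\mu$. Let $\mathcal F$ be the event $\|\eta\|_\infty\le6\sqrt{\mu\log T}$. Since $\mu\ge\log T$, Bernstein's inequality gives $\Pr(\mathcal F^c)\le2mT^{-6}\le2T^{-5}$.

\paragraph{The test potential.}
Let $U$ take the value $U_i=-\kappa\eta_i$ on both states of room $i$. Then $\sum_iU_i=0$. On $\mathcal F$, the choice of $\rho$ gives $\|U\|_\infty\le v/4$. Telescoping along the trajectory,
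\[
\ip N{BU}=U(s_{T+1})-U(s_1)-\sum_iU_i\xi_i\ge\kappa\ip\eta\xi-v/2\qquad\text{on }\mathcal F .
\]
For a wait action in room $i$ we have $BU=-\rho U_i$, which has absolute value at most $1$. For a switch we have $|BU|\le v/2$. Since $\ip{d^*}{BU}=0$, on $\mathcal F$ we get
\[
T\ip{d^*}{e^{BU}-1}=T\ip{d^*}{e^{BU}-1-BU}\le\frac{T\rho^2\kappa^2}m\|\eta\|_2^2+2Te^{-v/2}\le\frac\kappa2\|\eta\|_2^2+2 .
\]

\paragraph{Conclusion.}
Use \eqref{eq:fenchel} with $f=BU$ on $\mathcal F$, and with $f=0$ outside it. We have $|\ip\eta\xi|\le2T^2$ and $\kappa\le T$, so discarding $\mathcal F^c$ changes $\kappa\,\E\ip\eta\xi$ by at most $1$. By \eqref{eq:orth},
\[
R\ge\frac{\kappa\rho T}4-\frac v2-3=\frac m{8\rho}-\frac v2-3 .
\]
Now $m/(8\rho)\ge D/4\ge5v$ and $v\ge4$. Hence \eqref{eq:R} gives
\[
T\cdot\gap\ge\frac m{16\rho}=\frac1{16}\Big(\frac{m^2v^2T}{144\log T}\Big)^{1/3}.
\]
The theorem follows from $m>S/4$ and $v=D/(20r)\ge cD/\log T$. \qed

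\subsection{Proof of Theorem~\ref{thm:stationary}}
Take $m=2$ and $\rho=(vT)^{-1/2}$. For large $C$ we have $\rho\le1/D$ and $\rho T\ge16$. Fix a stationary policy, and suppose that $R\le c_1/\rho$ for a sufficiently small absolute constant $c_1$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\|N-Td^*\|_1^2\le2TR\le2c_1T^2 .
\end{equation}
Each state has $d^*$-mass at least $1/14$, so it is visited at least $T/20$ times in expectation.

\paragraph{Switches are rare.}
Let $\sigma$ be the largest probability with which the policy switches at any state. Apply \eqref{eq:fenchel} with $f=v/2$ on switch actions and $f=0$ elsewhere. This gives $R\ge(v/2)\,\sigma T/20-2$. Since $vT=\rho^{-2}$, it follows that $\sigma\le40c_1\rho+80\rho^2\le\rho$. From every state, the probability of changing rooms therefore lies in $[\rho/2,2\rho]$.

\paragraph{Rare changes cause large fluctuations.}
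Label the rooms $0$ and $1$, and let $\phi(s)=\E[I_{t+1}-I_t\mid s_t=s]$. This is a fixed function of the state because the policy is stationary, and $|\phi|\le2\rho$. The martingale
\[
I_{T+1}-I_1-\sum_{t\le T}\phi(s_t)
\]
has variance at least $\rho T/4$. Hence $\sum_t\phi(s_t)$ has standard deviation at least $\sqrt{\rho T}/2-1\ge\sqrt{\rho T}/4$. On the other hand, by \eqref{eq:pinsker} its variance is at most $4\rho^2\,\E\|N-Td^*\|_1^2\le8\rho^2TR$. So $R\ge1/(128\rho)$, which is a contradiction when $c_1<1/128$.

Thus $R>c_1\sqrt{vT}$. Since $v=D/20$ and $T\ge CD$, Equation~\eqref{eq:R} gives $\gap\ge c\sqrt{D/T}$. \qed

\end{document}
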